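# The Price of Polynomial Time in High-Dimensional Generalized Tensor Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized tensor bandit, an agent repeatedly selects one of $K$ random context tensors, and the reward is governed by an unknown tensor of order $N\ge3$, side length $d$ and multi-linear rank $r$. We determine the regret that can be attained in polynomial time. Under a standard diversity condition, the minimax regret is of order $\sqrt{(rd+r^N)T}$ once the horizon $T$ is long enough for learning, and a spectral algorithm attains $\sqrt{(rd^{N/2}+r^N)T}$, both up to logarithms. Assuming the tensor PCA conjecture, no polynomial-time policy improves the second rate by a factor $d^{\epsilon}$. This holds for polynomially many arms and rounds, every admissible distribution of bounded contexts and every admissible reward family. The proof shows that the whole adaptive interaction can be simulated from one noisy copy of the unknown tensor. A second simulation, based on hypercontractivity, uses $O(1)$ passive samples per round. It extends the lower bound to Gaussian contexts with strong signals and $T<d^N$, assuming the hardness of offline tensor regression.

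## I. Introduction

Many sequential decisions depend on several interacting factors, so the natural description of an arm is a tensor. Li, Yang, Wang and Tang [1] studied such problems with random sub-Gaussian contexts and generalized linear rewards. Using convex regularization, they state a regret bound of $\tilde O(d^{N/3}r^{1/3}T^{2/3})$ for low multi-linear rank, and they argue that keeping the tensor form is better than matricizing. The underlying question is how much a computationally efficient agent can gain from tensor structure.

Offline results point in two directions. With random measurements, about $d$ samples identify a rank-one tensor, but efficient algorithms appear to need $d^{N/2}$ [4], [5]. With freely chosen measurements, this barrier can disappear [6], [7]. A bandit lies in between, because the agent chooses each measurement from $K$ random candidates. The obvious reduction to the offline problem labels all $KT$ contexts, and it says nothing once $K\ge d^{N/2}$.

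We show that choosing among polynomially many sub-Gaussian contexts does not remove the barrier, and we find the resulting regret. Our contributions are the following.

- **An efficient algorithm.** We obtain regret $\tilde O(\sqrt{(rd^{N/2}+r^N)T})$ without knowing the context distribution and without any condition on the singular values of the parameter.
- **Two simulation theorems.** The interaction of an arbitrary policy with the bandit can be generated from non-adaptive data, losing only logarithmic factors in signal strength. These theorems are unconditional and assume no structure on the parameter.
- **A matching lower bound.** Assuming only that offline *rank-one* detection is hard, the regret above is optimal for polynomial-time policies, jointly in $d$, $r$ and $T$. For bounded rank it exceeds the minimax regret by a factor of about $d^{(N-2)/4}$.

## II. Preliminaries and Notations

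Tensors belong to $\mathbb R^{d\times\cdots\times d}$, the order $N\ge3$ is fixed, and $D=d^N$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the matrix operator norm. For a random tensor, $\|\mathcal Z\|_{L^2}=(\mathbb E\|\mathcal Z\|_F^2)^{1/2}$. The mode-$i$ unfolding is $\mathcal M_i(\cdot)$, and $\mathcal G$ denotes a tensor of independent standard Gaussians.

Constants $c,C$ may depend on $N$ and on the constants in the assumptions below. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2KT)$. As is usual for average-case reductions, real arithmetic, Gaussian sampling and eigendecomposition are treated as exact.

**Definition 1 (Low multi-linear rank).** For $1\le r\le d$, let $\mathbb S_r$ be the set of tensors $\Theta$ with $\|\Theta\|_F\le1$ and $\operatorname{rank}\mathcal M_i(\Theta)\le r$ for all $i\in[N]$.

**Definition 2 (Sub-Gaussian tensor).** A random tensor $\mathcal E$ is $s$-sub-Gaussian if $\mathbb E\exp(\langle\mathcal E,\mathcal V\rangle^2/s^2)\le2$ for every unit tensor $\mathcal V$.

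**Definition 3 (Denoiser).** Let $m\ge1$. A map $\Pi$ is an $(\eta,m)$-denoiser for a set $\mathbb S$ if
$$\|\Pi(\mathcal A+\mathcal E_1,\mathcal A+\mathcal E_2,\mathcal A+\mathcal E_3)-\Theta\|_{L^2}\le(1+\eta)\|\mathcal A-\Theta\|_F+s\sqrt m$$
for all $\Theta\in\mathbb S$, all tensors $\mathcal A$, and all independent centered $s$-sub-Gaussian $\mathcal E_1,\mathcal E_2,\mathcal E_3$.

**Definition 4 (Simulation).** The *transcript* of a policy lists all contexts, internal coins, actions and rewards. A procedure *simulates a bandit to within $\delta$* if, for every policy, it outputs a transcript whose law is within total variation distance $\delta$ of the true law. The procedure may restart the policy from a saved state. It is not told the unknown parameter.

## III. Problem Setting

In round $t\in[T]$ the agent sees contexts $\mathcal X_{t,1},\dots,\mathcal X_{t,K}$, where $K\ge2$, and selects one of them, denoted $\mathcal X_t$. The reward $y_t$ has density
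$$p_z(y)=\exp\Big(\frac{yz-b(z)}{\phi}+c(y,\phi)\Big),\qquad z=\langle\mathcal X_t,\Theta^*\rangle,$$
where the family $(p_z)$ is fixed and $\|\Theta^*\|_F\le1$. With $\mu=b'$, the regret is
$$R_T=\sum_{t\in[T]}\Big[\max_a\mu(\langle\mathcal X_{t,a},\Theta^*\rangle)-\mu(\langle\mathcal X_t,\Theta^*\rangle)\Big].$$

**Assumption 1 (Contexts).** The $\mathcal X_{t,a}$ are i.i.d. and $k$-sub-Gaussian, with $k\le1$. Their covariance is at least $\rho k^2I$ for a constant $\rho>0$.

**Assumption 2 (Rewards).** Some interval containing $[-1,1]$ almost surely contains $\langle\mathcal X_{t,a},\Theta\rangle$ for all $\|\Theta\|_F\le1$. For $z$ in this interval, $0<c_\mu\le\mu'(z)\le k_\mu$ and $\mathbb E_{y\sim p_z}\exp(|y-\mu(z)|/\sigma)\le2$.

*Remark 1.* The normalization of [1] is $\|\mathcal X_{t,a}\|_F\le1$ and $k\asymp D^{-1/2}$. In that case Assumption 2 covers linear, logistic and Poisson rewards. We also allow $k$ up to $1$, which makes learning possible for $T\ll D$.

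**Assumption 3 (Diversity).** There is a constant $\rho_0>0$ with the following property. For every $\Theta$, the context $\mathcal X$ that maximizes $\langle\mathcal X_{t,a},\Theta\rangle$ (the first one, in case of ties) satisfies $\mathbb E\langle\mathcal X,\mathcal V\rangle^2\ge\rho_0k^2$ for every unit $\mathcal V$.

*Remark 2.* Assumption 3 is used only for upper bounds. It follows from Assumption 1 when $K$ is bounded. It also holds for centered Gaussian contexts with any $K$, and for contexts uniform on the sphere when $\log(2K)\le cD$ (Lemma 3).

The computational lower bounds rest on two conjectures about offline problems. In both, $\mathcal U$ is an unknown rank-one tensor of unit norm. A testing problem is *hard* if every polynomial-time test has worst-case error probability at least $1/4$ for all large $d$.

**Conjecture 1 (Tensor PCA).** For every $\epsilon>0$, it is hard to distinguish $\mathcal G$ from $\lambda\mathcal U+\mathcal G$ when $\lambda^2=d^{N/2-\epsilon}$.

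**Conjecture 2 (Tensor regression).** Let $\epsilon>0$, $d^{-O(1)}\le\chi\le1/2$ and $n\chi^2\le d^{N/2-\epsilon}$. Given $n$ independent pairs $(\mathcal G,y)$, it is hard to distinguish $y=\xi$ from $y=\chi\langle\mathcal G,\mathcal U\rangle+\sqrt{1-\chi^2}\,\xi$. Here $\xi\sim\mathcal N(0,1)$ is independent of $\mathcal G$.

Conjecture 1 is supported by low-degree bounds [8] and by reductions from hypergraph planted clique problems [9], [10]. Conjecture 2 is supported by the low-degree bound in [5], and we do not need it under the normalization of [1].

## IV. Main Results

### A. The Unified Algorithm

The algorithm plays greedily. At the end of each epoch it takes one gradient step and denoises the result, so the structure enters only through the denoiser. Put
$$\bar k=k\sqrt{\log_2(2K)},\qquad \nu=\frac{c_\mu\rho_0k^2}{k_\mu\bar k^2},\qquad q=1-\frac\nu2,\qquad \tau=2(\sigma+3k_\mu\bar k)\log(2T),$$
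and let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$.

**Algorithm 1 (Greedy Descent with Denoising).** The input is a denoiser $\Pi$. Set $\hat\Theta_0=0$. For $j=0,1,\dots$, until $T$ rounds have been played:

1. For three blocks of $n_j=\lceil q^{-j}\rceil$ rounds, select the context maximizing $\langle\mathcal X_{t,a},\hat\Theta_j\rangle$.
2. For $l=1,2,3$, compute
$$\mathcal Z_l=\hat\Theta_j+\frac1{k_\mu\bar k^2n_j}\sum_{t\in\text{block }l}\big[y_t-\mu(\langle\mathcal X_t,\hat\Theta_j\rangle)\big]_\tau\,\mathcal X_t.$$
3. Let $\hat\Theta_{j+1}$ be the projection of $\Pi(\mathcal Z_1,\mathcal Z_2,\mathcal Z_3)$ onto the unit Frobenius ball.

**Theorem 1 (Regret for any structure).** Suppose that Assumptions 1–3 hold, $\Theta^*\in\mathbb S$, and $\Pi$ is a $(\nu/2,m)$-denoiser for $\mathbb S$. Then Algorithm 1 satisfies
$$\mathbb E(R_T)\le C\log^{5/2}(2K)\log(2T)\sqrt{mT}.$$

### B. Simulating the Choice of Arms

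The next two theorems limit what any policy can gain by choosing its arms. By the *linear bandit* with parameter $\Theta^*$ we mean the bandit with rewards $\mathcal N(\langle\mathcal X_t,\Theta^*\rangle,1)$.

**Theorem 2 (Simulation from one noisy tensor).** Under Assumption 1, let
$$\Lambda=2k^2\big(T\log(2K)+D\log9+\log(1/\delta)\big).$$
Given $\mathcal Y=\sqrt\Lambda\,\Theta^*+\mathcal G$ and a sampler for the contexts, one can simulate the linear bandit to within $\delta$, for every $\Theta^*$. The simulation runs the policy once and uses $\operatorname{poly}(D,K,T)$ further operations.

The term $D\log9$ makes Theorem 2 lossy when $T\ll D$. The next result has no such term.

**Theorem 3 (Simulation from passive samples).** Let $Q$ be any law of a pair $(\mathcal X,y)$ in which $\mathcal X$ is standard Gaussian. For $\alpha\in(0,1)$ put $\mathcal X'=\alpha\mathcal X+\sqrt{1-\alpha^2}\,\mathcal G$, with $\mathcal G$ independent of the pair. Consider the bandit with standard Gaussian contexts in which the reward of a context $x$ has the law of $y$ given $\mathcal X'=x$. For $\delta\in(0,1)$, let
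$$\ell=\log(4T/\delta),\qquad M=K^{\alpha^2}\exp\big(2\alpha\sqrt{\ell\log K}\big).$$
This bandit can be simulated to within $\delta$ from $n=\lceil12M(T+4\ell)\rceil$ independent samples of $Q$, without knowing $Q$. The simulation makes $O(nK\ell)$ single-round calls to the policy and uses $\operatorname{poly}(n,D,K)$ further operations.

*Remark 3.* For $\alpha\le(\ell\log K)^{-1/2}$ we have $M\le e^3$, so each round costs a constant number of samples on average. If $Q$ is a Gaussian linear model, the simulated bandit is again linear, with the parameter multiplied by $\alpha$.

The exponent $\alpha^2$ cannot be improved. Take $y=\pm\mathbf 1\{\mathcal X_{1,\dots,1}\ge\alpha\sqrt{2\log K}\}$ with an unknown sign. Selecting the context with the largest first entry reveals the sign with probability tending to $1/2$ as $K\to\infty$. A passive sample reveals it with probability at most $K^{-\alpha^2}$.

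To use these theorems, we turn a transcript into an estimate. Draw $t$ uniformly from $[T]$. Restart the policy $D$ times from its state at the beginning of round $t$, each time with fresh contexts and coins. The *probe* $\mathcal V$ is the average of the $D$ differences between the selected context and the first context, divided by $\sqrt8\,\bar k$.

**Lemma 1 (Low regret gives correlation).** Under Assumptions 1 and 2, $\mathbb E\|\mathcal V\|_F^2\le1$ conditionally on any transcript. If the transcript has the true law and $\mathbb E(R_T)\le c_0kT\|\Theta^*\|_F$, then $\mathbb E\langle\mathcal V,\Theta^*\rangle\ge\beta\|\Theta^*\|_F$. Here
$$c_0=\frac{c_\mu\rho^{3/2}}8,\qquad \beta=\frac{\rho^{3/2}}{8\sqrt{8\log_2(2K)}}.$$

### C. Regret Analysis for Tensor-Wise Low-Rankness

For $\eta\in(0,1]$ let $\bar r=\min\{d,\lceil(1+3N/\eta^2)r\rceil\}$. We use two denoisers.

- The *exhaustive denoiser* returns a best approximation of $\mathcal Z_1$ with multi-linear rank at most $\bar r$.
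- The *spectral denoiser* returns $\mathcal Z_3\times_1P_1\cdots\times_NP_N$. Here $P_i$ projects onto the top $\bar r$ eigenvectors of the symmetric part of $\mathcal M_i(\mathcal Z_1)\mathcal M_i(\mathcal Z_2)^\top$. It uses $O(d^{N+1})$ operations.

**Lemma 2.** For $\mathbb S_r$, the exhaustive denoiser is an $(\eta,C(\bar rd+\bar r^N))$-denoiser, and the spectral denoiser is an $(\eta,C(rd^{N/2}+\bar r^N))$-denoiser.

We can now state the main result. Write $B_T(m)=\min\{kT,\sqrt{mT}\}$.

**Theorem 4 (Statistical and polynomial-time regret).** Under Assumptions 1–3:

**(a)** The minimax expected regret over $\mathbb S_r$ is $\tilde\Theta(B_T(rd+r^N))$.

**(b)** Algorithm 1 with the spectral denoiser runs in polynomial time and has expected regret $\tilde O(B_T(rd^{N/2}+r^N))$ on $\mathbb S_r$.

For the converse, impose only Assumptions 1 and 2. Let $r,K,T,k$ be efficiently computable functions of $d$ with $K,T,1/k\le d^{O(1)}$. Suppose that contexts and rewards can be sampled, and derivatives of $b$ evaluated, in polynomial time. Then for every $\epsilon>0$, every polynomial-time policy satisfies
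$$\sup_{\Theta^*\in\mathbb S_r}\mathbb E(R_T)\ge d^{-\epsilon}B_T(rd^{N/2}+r^N)\qquad\text{for all large }d$$
in each of the following cases:

**(c)** Conjecture 1 holds, and $T\ge D$ or $k^2\le rd^{-N/2}$.

**(d)** Conjecture 2 holds, and the contexts are centered isotropic Gaussians.

If $\|\mathcal X_{t,a}\|_F\le1$, then $k^2\le1/(\rho D)$, so (c) covers every polynomial horizon in the setting of [1]. In that setting the bound in (b) is at most $\tilde O(d^{N/6}T^{2/3})$ for all $r$ and $T$, compared with the $\tilde O(d^{N/3}r^{1/3}T^{2/3})$ stated in [1].

Theorem 4 also measures the benefit of tensors over matrices. The optimal matrix rate, obtained in [3] under different assumptions, gives $\sqrt{r^{\lfloor N/2\rfloor}d^{\lceil N/2\rceil}T}$ on the most balanced unfolding. For $N=3$ and long horizons, the three rates are as follows.

| Method | Regret |
|---|---|
| Matricization | $\sqrt{rd^2T}$ |
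| Best polynomial-time policy | $\sqrt{(rd^{3/2}+r^3)T}$ |
| Best policy | $\sqrt{(rd+r^3)T}$ |

For general $N$, the computational gap closes when $r$ reaches $d^{N/(2N-2)}$. It does not close as $T$ grows polynomially, because the hard parameters shrink like $T^{-1/2}$.

## V. Conclusion

With polynomially many sub-Gaussian arms, the freedom to choose measurements does not overcome the computational barrier of offline tensor estimation. Under the stated conjectures, efficient policies face the effective dimension $rd^{N/2}+r^N$ instead of $rd+r^N$, and a greedy spectral method attains it. Three cases remain open: non-Gaussian contexts with both $T<D$ and $k^2>rd^{-N/2}$, exponentially many arms accessed through an oracle, and random arms that are drawn once and reused.

## Appendix A. Related Works

For low multi-linear rank, Shi, Shen and Sidiropoulos [2] obtain regret $\tilde O(d^2r^{N-2}\sqrt T)$ after an exploration phase, assuming a lower bound on the singular values. Liu, Kang and Lee [3] prove matching statistical bounds for matrices and transformed-slice tensors, with random contexts and fixed $K$. The computational lower bounds in [5], [8]–[10] concern non-adaptive data. We know of no earlier computational lower bound on regret in the model of [1].

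Algorithm 1 combines known ideas. Greedy selection under diversity is studied in [12], [13], and greedy epochs are used in [3]. Truncating at an enlarged rank comes from [14], [15]. Multiplying independent observations to estimate a Gram matrix without bias is used in [16].

Theorem 2 is an adaptive, matrix-valued form of Gaussian cloning [17], and a scalar analogue appears in differential privacy [18]. Sabato and Hess [19] use rejection sampling to emulate selection from a pool, but their emulator still chooses which labels to request. In Theorem 3 every label is drawn passively, and hypercontractivity is what keeps the number of labels small. Lemma 6 follows the signed-kernel method of [20].

## Appendix B. Auxiliary Lemmas

**Lemma 3 (Selected contexts).** Under Assumption 1, the following hold for every unit $\mathcal V$.

1. $\mathbb E\exp(\max_a\langle\mathcal X_{t,a},\mathcal V\rangle^2/\bar k^2)\le2$. Hence $\mathbb E\max_a\langle\mathcal X_{t,a},\mathcal V\rangle^2\le\bar k^2$, and any selected context is $\bar k$-sub-Gaussian given the past.
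2. $\mathbb E\max_a\langle\mathcal X_{t,a}-\mathcal X_{t,1},\mathcal V\rangle\ge\rho^{3/2}k/4$.
3. Assumption 3 holds in the cases listed in Remark 2.

*Proof.* Put $Z_a=\langle\mathcal X_{t,a},\mathcal V\rangle$. Then $\mathbb E\exp(\max_aZ_a^2/k^2)\le2K$, and Jensen's inequality gives part 1.

We have $\mathbb EZ_a^4\le2k^4$. So the symmetric variable $W=Z_2-Z_1$ has $\mathbb EW^2\ge2\rho k^2$ and $\mathbb EW^4\le32k^4$. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\rho^{3/2}k/2$. The expectation in part 2 is at least $\mathbb EW_+=\mathbb E|W|/2$.

By Paley–Zygmund, $\mathbb P(Z_a^2\ge\rho k^2/2)\ge\rho^2/8$. Requiring this event for all $a$ shows that $\rho_0=(\rho/2)(\rho^2/8)^K$ is always valid.

For the other cases, let $S$ be the maximum of $K$ copies of a symmetric variable $Z$ with continuous distribution function $F$. Then $\mathbb ES^2=\mathbb E[Z^2h(Z)]$ with $h=\frac K2(F^{K-1}+(1-F)^{K-1})$. Since $h(Z)$ has mean one and is nondecreasing in $|Z|$, we get $\mathbb ES^2\ge\mathbb EZ^2$. So selection does not reduce the second moment in the selected direction. For Gaussian contexts, after whitening, the orthogonal directions are unaffected. On the unit sphere, they have second moment $(1-\mathbb ES^2)/(D-1)\ge1/(2D)$ by part 1. In both cases the cross moments vanish by symmetry. ∎

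**Lemma 4 (Sub-Gaussian maxima).**

1. If $E$ is a $p_1\times p_2$ random matrix and $u^\top Ev$ is $s$-sub-Gaussian for all unit $u,v$, then $\mathbb E\|E\|^2\le Cs^2(p_1+p_2)$.
2. If $\mathcal E$ is centered and $s$-sub-Gaussian, the supremum of $\langle\mathcal E,\mathcal V\rangle$ over unit tensors of multi-linear rank at most $2r$ has $L^2$ norm at most $Cs\sqrt{rd+r^N}$.

Part 1 is the standard net bound [22, Section 4.4]. Part 2 is Dudley's inequality [22, Section 8.1] applied with the covering number $(3(N+1)/\varepsilon)^{(2r)^N+2Ndr}$ from [11, Lemma 3].

**Lemma 5 (Hypercontractivity [21]).** Let $g(x)=\mathbb E\,h(\alpha x+\sqrt{1-\alpha^2}\,\mathcal G)$. For every $u>0$, we have $\|g\|_{1+u}\le\|h\|_{1+\alpha^2u}$, with norms taken under the standard Gaussian measure.

**Lemma 6 (From Gaussian to generalized linear rewards).** Fix an integer $L\ge1$. For small $s$ there is a randomized map with the following property. For every $|z|\le1/4$, it turns $w\sim\mathcal N(z,s^2)$ into a variable within total variation distance $C_Ls^{2L}$ of $p_z$. The map does not depend on $z$ and uses $O(\log(1/s))$ draws from the reward family.

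*Proof.* The map $w\mapsto p_w$ is smooth from $(-1,1)$ to $L^1$. Each ratio $\partial_w^jp_w/p_w$ is a polynomial in $y$, and each of its moments under $p_w$ is bounded on $|w|\le1/2$. Define
$$f_w=\sum_{j<L}\frac{(-s^2/2)^j}{j!}\,\partial_w^{2j}p_w=(1+h_w)p_w .$$
The event $|w-z|\le1/4$ fails with probability $O(e^{-c/s^2})$. Taylor's theorem in $L^1$ therefore gives
$$\mathbb E\big[\partial_w^{2j}p_w;\ |w-z|\le\tfrac14\big]=\sum_{i<L-j}\frac{(s^2/2)^i}{i!}\,\partial_z^{2i+2j}p_z+O(s^{2(L-j)}).$$
By the binomial theorem, the terms with $1\le i+j<L$ cancel in $f_w$. Thus $\mathbb E[f_w;\,|w-z|\le\frac14]=p_z+O(s^{2L})$ in $L^1$.

We have $\int f_w=1$ and $\int|h_w|^Lp_w=O(s^{2L})$. So clipping $h_w$ to $[-1,1]$ changes $f_w$ by $O(s^{2L})$ in $L^1$. The map draws $y\sim p_w$ and accepts it with probability $(1+[h_w(y)]_1)/2$, repeating at most $C_L\log(1/s)$ times. Each attempt succeeds with probability $1/2+O(s^{2L})$. If $|w|>1/2$ or all attempts fail, the map outputs a draw from $p_0$. ∎

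## Appendix C. Proof of Theorem 1

Consider a completed epoch $j$, condition on the earlier epochs, and put $\Delta=\hat\Theta_j-\Theta^*$. The observations $(\mathcal X,y)$ in this epoch are i.i.d. The residual $e=y-\mu(\langle\mathcal X,\hat\Theta_j\rangle)$ satisfies $\mathbb E[e\mathcal X]=-H\Delta$. Here $H=\mathbb E[\bar\mu\operatorname{vec}(\mathcal X)\operatorname{vec}(\mathcal X)^\top]$, and $\bar\mu\in[c_\mu,k_\mu]$ is a difference quotient of $\mu$. By Assumption 3 and Lemma 3,
$$\nu I\preceq H/(k_\mu\bar k^2)\preceq I .$$

Put $\sigma_1=\sigma+3k_\mu\bar k$. Since $\|\Delta\|_F\le2$, we have $\mathbb E\exp(|e|/\sigma_1)\le2$, and hence
$$\mathbb E(e-[e]_\tau)^2\le4\sigma_1^2\exp(-\tau/\sigma_1)=\sigma_1^2/T^2.$$
By Cauchy–Schwarz, the common mean $\mathcal A$ of the $\mathcal Z_l$ satisfies
$$\|\mathcal A-\Theta^*\|_F\le(1-\nu)\|\Delta\|_F+\frac{\sigma_1}{k_\mu\bar kT}.$$
The tensor $[e]_\tau\mathcal X$ is $\tau\bar k$-sub-Gaussian. So the errors $\mathcal Z_l-\mathcal A$ are independent, centered and $C\tau/(k_\mu\bar k\sqrt{n_j})$-sub-Gaussian.

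Let $a_j=\|\hat\Theta_j-\Theta^*\|_{L^2}$. Projection onto the unit ball does not increase the error. Definition 3 and $(1+\nu/2)(1-\nu)\le q$ then give
$$a_{j+1}\le qa_j+Bq^{j/2},\qquad B=\frac{C\tau\sqrt m}{k_\mu\bar k}.$$
As $a_0\le1$, induction gives $a_j\le q^{j/2}(1+6B/\nu)$.

The regret of a greedy round is at most $2k_\mu\max_a|\langle\mathcal X_{t,a},\Delta\rangle|$, whose expectation is at most $2k_\mu\bar ka_j$. Epoch $j$ has at most $6q^{-j}$ rounds, and it starts only if $q^{-j}\le2T$. Summing the geometric series,
$$\mathbb E(R_T)\le Ck_\mu\bar k\,(1+B/\nu)\frac{\sqrt T}{\nu}\le\frac{C\tau\sqrt{mT}}{\nu^2}.$$
Substituting $\tau$ and $\nu$ proves the theorem. ∎

## Appendix D. Proof of Theorem 2

Vectorize all tensors, and write $\theta=\operatorname{vec}(\Theta^*)$. The simulator keeps a positive definite matrix $B$, determined by the transcript, and a vector $u$. The invariant is that $u\sim\mathcal N(B\theta,B)$ conditionally on the transcript so far. It holds initially with $B=\Lambda I$ and $u=\sqrt\Lambda\operatorname{vec}(\mathcal Y)$.

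In each round, draw fresh contexts and let the policy select $x$. Put $a=x^\top B^{-1}x$. Abort if $a\ge1$, which happens exactly when $B-xx^\top$ is not positive definite. Otherwise draw $\xi\sim\mathcal N(0,1)$, return the reward
$$y=x^\top B^{-1}u+\sqrt{1-a}\,\xi,$$
and update $u'=u-yx$ and $B'=B-xx^\top$.

Conditionally on the transcript up to the selection of $x$, the pair $(u,y)$ is jointly Gaussian with
$$\mathbb Ey=x^\top\theta,\qquad\operatorname{Var}y=1,\qquad\operatorname{Cov}(u,y)=x.$$
So $y$ has the correct law. Moreover $\operatorname{Cov}(u',y)=0$, so $u'$ is independent of $y$ and has law $\mathcal N(B'\theta,B')$. The invariant is preserved, and the simulation is exact until it aborts.

The total variation error is therefore at most the probability, in the true bandit, that $\|\sum_tx_tx_t^\top\|\ge\Lambda$. For a unit vector $v$ and any policy,
$$\mathbb E\exp\Big(\sum_t\langle x_t,v\rangle^2/k^2\Big)\le\prod_t\mathbb E\exp\Big(\max_a\langle x_{t,a},v\rangle^2/k^2\Big)\le(2K)^T.$$
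Markov's inequality gives $\mathbb P(\sum_t\langle x_t,v\rangle^2\ge\Lambda/2)\le\delta9^{-D}$. The unit sphere has a $1/4$-net of size $9^D$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. A union bound completes the proof. ∎

## Appendix E. Proof of Theorem 3

Fix the state of the policy at the beginning of a round. We show how to generate that round.

**Trials.** A *trial* for a sample $(\mathcal X,y)$ draws $\mathcal X'=\alpha\mathcal X+\sqrt{1-\alpha^2}\,\mathcal G$ and places it at a uniformly random position in $[K]$. It fills the other positions with fresh standard Gaussian tensors, and runs the policy from the saved state with fresh coins. The trial *succeeds* if the policy selects the planted position. Its *record* consists of the contexts, the coins and the label $y$.

Let $\mathsf P$ be the law of a true round, and let $(\mathcal X,y)\sim Q$. Given the planted position, the contexts are i.i.d. Gaussian, and $y$ has the reward law of the context at that position. Summing over positions gives, for every event $F$,
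$$\mathbb P(\text{success},\ \text{record}\in F)=\mathsf P(F)/K.\tag{1}$$

**The success probability is rarely large.** Let $h(x')$ be $K$ times the success probability given $\mathcal X'=x'$. Let $g(x)$ be $K$ times the success probability given $\mathcal X=x$. Then $0\le h\le K$ and $\mathbb Eh=\mathbb Eg=1$, and the two functions are related as in Lemma 5. For $p\ge1$ we have $\|h\|_p\le K^{p-1}$. So, with $v=\alpha^2\log K$,
$$\mathbb Eg^{1+u}\le\exp\big(vu(1+u)\big).$$
Since $\log M=v+2\sqrt{v\ell}$, the choice $u=\sqrt{\ell/v}$ gives
$$\mathbb E[g;\,g>M]\le M^{-u}\,\mathbb Eg^{1+u}\le\exp\big(vu^2-2u\sqrt{v\ell}\big)=e^{-\ell}.\tag{2}$$

**Rejection sampling.** Put $J=\lceil3\ell\rceil$ and $H=\lceil2JM\rceil$. Take an unused sample, run $KJ$ independent trials for it, and let $S$ be the number of successes. If $S\le H$, then with probability $S/H$ accept the sample and output the record of a uniformly chosen successful trial. In all other cases, discard the sample and take the next one.

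By (1) and linearity of expectation,
$$\mathbb P(\text{accept},\ \text{output}\in F)\le\frac JH\mathsf P(F),\qquad\mathbb P(\text{accept})=\frac JH(1-\zeta),$$
where $\zeta=\mathbb E[S;\,S>H]/J$. The law of an accepted record is thus at most $\mathsf P/(1-\zeta)$, so it is within total variation distance $\zeta$ of $\mathsf P$.

Given $\mathcal X$, the count $S$ is $\operatorname{Bin}(KJ,g/K)$. Therefore
$$\zeta=\mathbb E\Big[g\cdot\mathbb P\big(\operatorname{Bin}(KJ-1,g/K)\ge H\mid\mathcal X\big)\Big].$$
When $g\le M$, Chernoff's bound makes the inner probability at most $e^{-JM/3}\le e^{-\ell}$. With (2), this gives $\zeta\le2e^{-\ell}=\delta/(2T)$.

**All rounds.** After each acceptance, continue the policy from the output record. With unlimited samples, the error over $T$ rounds is at most $\delta/2$. Whatever the past, each sample is accepted with probability at least $1/(6M)$. By Chernoff's bound, $n$ samples yield fewer than $T$ acceptances with probability at most $\exp(-(2T+8\ell)/8)\le\delta/4$. The total error is less than $\delta$. ∎

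## Appendix F. Proof of Lemma 1

Condition on the transcript and on $t$. The $D$ differences are i.i.d. copies of a tensor $\mathcal W$. By Lemma 3, its second moment in every unit direction is at most $4\bar k^2$. Hence $\|\mathbb E\mathcal W\|_F^2\le4\bar k^2$ and $\mathbb E\|\mathcal W\|_F^2\le4D\bar k^2$. The average of the $D$ copies has expected squared norm at most $8\bar k^2$, which proves the first claim.

For a true transcript, $\mu'\ge c_\mu$ and Lemma 3 give
$$\sqrt8\,\bar k\,\mathbb E\langle\mathcal V,\Theta^*\rangle=\frac1T\sum_t\mathbb E\langle\mathcal X_t-\mathcal X_{t,1},\Theta^*\rangle\ge\frac{\rho^{3/2}k}4\|\Theta^*\|_F-\frac{\mathbb E(R_T)}{c_\mu T}.$$
The second claim follows. ∎

## Appendix G. Proof of Lemma 2

If $\bar r=d$, each denoiser returns one of its inputs, and the claim follows from $\|\mathcal E_l\|_{L^2}\le s\sqrt D$. So assume $\bar r<d$, which implies $3Nr/(\bar r-r)\le\eta^2$. For any tensor $\mathcal B$ and any $\Theta\in\mathbb S_r$, the Eckart–Young theorem bounds the $(\bar r+1)$-th singular value by
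$$\sigma_{\bar r+1}^2(\mathcal M_i(\mathcal B))\le\|\mathcal B-\Theta\|_F^2/(\bar r-r).\tag{3}$$

**The spectral denoiser.** Fix a mode $i$. Let $A,E_1,E_2$ be the unfoldings of $\mathcal A,\mathcal E_1,\mathcal E_2$, and let $\hat\Gamma$ be the symmetric part of $(A+E_1)(A+E_2)^\top$. Let the columns of $W$ be an orthonormal basis of the row space of $A$. For a unit vector $u$,
$$\big|u^\top\hat\Gamma u-\|A^\top u\|_2^2\big|\le\tfrac12\|A^\top u\|_2^2+\xi_i,\qquad\xi_i=\tfrac12\|(E_1+E_2)W\|^2+\|E_1E_2^\top\|.$$
Since $W$ has at most $d$ columns, Lemma 4 bounds the expectation of the first term of $\xi_i$ by $Cs^2d$. Applying that lemma conditionally on $E_2$, and then to $E_2$, gives
$$\mathbb E\|E_1E_2^\top\|\le Cs\sqrt d\;\mathbb E\|E_2\|\le Cs^2d^{N/2}.$$
Thus $\mathbb E\xi_i\le Cs^2d^{N/2}$.

We have shown $\frac12AA^\top-\xi_iI\preceq\hat\Gamma\preceq\frac32AA^\top+\xi_iI$. If $P_iu=0$, then $u^\top\hat\Gamma u$ is at most the $(\bar r+1)$-th eigenvalue of $\hat\Gamma$, which is at most $\frac32\sigma_{\bar r+1}^2(A)+\xi_i$. Hence $\|(I-P_i)A\|^2\le3\sigma_{\bar r+1}^2(A)+4\xi_i$. By (3),
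$$\zeta^2:=r\sum_i\|(I-P_i)\mathcal M_i(\mathcal A)\|^2\le\eta^2\|\mathcal A-\Theta\|_F^2+4r\sum_i\xi_i.\tag{4}$$

Let $P=P_1\otimes\cdots\otimes P_N$ and $P^\perp=I-P$. The tensor $P^\perp\Theta$ is the orthogonal sum of the tensors
$$\Theta_i=\Theta\times_1P_1\cdots\times_{i-1}P_{i-1}\times_i(I-P_i),\qquad i\in[N].$$
The matrix $\mathcal M_i(\Theta_i)$ has rank at most $r$, and its columns lie in the range of $I-P_i$. So $\langle\Theta_i,\mathcal A\rangle\le\sqrt r\,\|\Theta_i\|_F\,\|(I-P_i)\mathcal M_i(\mathcal A)\|$. Summing over $i$ gives $\langle P^\perp\Theta,\mathcal A\rangle\le\zeta\|P^\perp\Theta\|_F$.

Writing $\|P^\perp\Theta\|_F^2=\langle P^\perp\Theta,\Theta-\mathcal A\rangle+\langle P^\perp\Theta,\mathcal A\rangle$, we obtain $\|P^\perp\Theta\|_F\le\|P^\perp(\mathcal A-\Theta)\|_F+\zeta$. Consequently,
$$\|P\mathcal A-\Theta\|_F^2=\|P(\mathcal A-\Theta)\|_F^2+\|P^\perp\Theta\|_F^2\le\big(\|\mathcal A-\Theta\|_F+\zeta\big)^2.$$
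Finally, $P$ is independent of $\mathcal E_3$, so $\|P\mathcal E_3\|_{L^2}\le s\bar r^{N/2}$. Together with (4), this proves the claim.

**The exhaustive denoiser.** Let $\hat{\mathcal Z}$ be its output. In each mode, take the span of the fibers of $\hat{\mathcal Z}$ and $\Theta$, which has dimension at most $\bar r+r$. Let $P$ project onto the tensor product of these spans, and put $\mathcal B=P\mathcal Z_1$.

Projecting each mode of $\mathcal B$ onto its top $\bar r$ singular vectors gives a competitor to $\hat{\mathcal Z}$ in the range of $P$. At most $r$ nonzero singular values are discarded in each mode. By optimality of $\hat{\mathcal Z}$, Pythagoras and (3),
$$\|\hat{\mathcal Z}-\mathcal B\|_F^2\le\frac{Nr}{\bar r-r}\|\mathcal B-\Theta\|_F^2\le\eta^2\|\mathcal B-\Theta\|_F^2.$$
So $\|\hat{\mathcal Z}-\Theta\|_F\le(1+\eta)(\|\mathcal A-\Theta\|_F+\|P\mathcal E_1\|_F)$. Every tensor in the range of $P$ has multi-linear rank at most $2\bar r$, so Lemma 4 gives $\|P\mathcal E_1\|_{L^2}\le Cs\sqrt{\bar rd+\bar r^N}$. ∎

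## Appendix H. Proof of Theorem 4

### 1) Upper bounds

By Lemma 3, every policy has expected regret at most $2k_\mu\bar kT$. The upper bounds in (a) and (b) then follow from Theorem 1 and Lemma 2 with $\eta=\nu/2$, since $\bar r\le Cr\log^2(2K)$.

### 2) The statistical lower bound

Tensors supported on $[r]^N$, or on $[d]\times[r]\times\{1\}^{N-2}$, have multi-linear rank at most $r$. Use the larger of these supports, of size $m=\max\{r^N,rd\}$. Let the entries of $\Theta^*$ on it be $a\omega_1,\dots,a\omega_m$, with independent uniform signs $\omega_i$ and
$$a=\min\big\{m^{-1/2},\ c\beta/(\bar k\sqrt T)\big\}.$$

Let $\mathsf H$ be the transcript. We have $\mathrm{KL}(p_z\,\|\,p_0)\le k_\mu z^2/(2\phi)$, so the chain rule and Lemma 3 bound the mutual information by $I(\omega;\mathsf H)\le CT\bar k^2a^2m$. By Pinsker's inequality and the independence of the signs,
$$\mathbb E\big\|\mathbb E[\Theta^*\mid\mathsf H]\big\|_F^2\le2a^2\sum_iI(\omega_i;\mathsf H)\le2a^2I(\omega;\mathsf H).$$
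The probe is conditionally independent of $\Theta^*$ given $\mathsf H$. For small $c$, it follows that
$$\mathbb E\langle\mathcal V,\Theta^*\rangle\le Ca^2\bar k\sqrt{Tm}<\beta a\sqrt m.$$
By Lemma 1, some choice of signs has
$$\mathbb E(R_T)>c_0kTa\sqrt m\ge cB_T(rd+r^N)/\log(2K).\tag{5}$$
This completes (a).

### 3) The computational lower bounds

Fix $\epsilon\in(0,1/4)$. Suppose that, for infinitely many $d$, a polynomial-time policy has expected regret at most $d^{-4\epsilon}B_T(rd^{N/2})$ on all of $\mathbb S_r$. We derive a contradiction. Since $\epsilon$ is arbitrary, this and (5) prove (c) and (d). Throughout, $d$ is large and belongs to that infinite set. Put
$$s=d^{-\epsilon},\qquad a=d^{-3\epsilon}\min\Big\{\frac1{\sqrt r},\ \frac{d^{N/4}}{k\sqrt T}\Big\},\qquad J=\lceil\log^2d\rceil.$$

**Step 1: Splitting the input.** We split the input of the testing problem into $J+1$ independent parts. Under the alternative, each of the first $J$ parts will allow us to simulate the linear bandit with parameter $(a/s)\mathcal U$ to within $1/d$. The last part will give a tensor $\mathcal Y_0$ with covariance at most $3I$. Its mean will be $0$ under the null and $\lambda_0\mathcal U$ under the alternative, where $\lambda_0^2\ge d^{N/2-\epsilon}/(4J)$.

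*Case (c).* The input is a tensor PCA instance with $\lambda^2=d^{N/2-\epsilon}$. Append $J$ fresh Gaussian tensors and mix all $J+1$ tensors by an orthogonal matrix whose first column is constant. This gives independent instances of squared strength $\lambda^2/(J+1)$, and the last one is $\mathcal Y_0$. Theorem 2 requires squared strength
$$\frac{\Lambda a^2}{s^2}\le C\,d^{-4\epsilon}(\log d)\,k^2(T+D)\min\Big\{\frac1r,\ \frac{d^{N/2}}{k^2T}\Big\}\le C\,d^{N/2-4\epsilon}\log d.$$
The last inequality uses $T\ge D$ or $k^2\le rd^{-N/2}$. The available strength is larger, and adding noise and rescaling reduces it to the required value.

*Case (d).* The contexts are $\kappa\mathcal G$ for some $\kappa\asymp k$ with $\kappa\le k$. Put $\alpha=1/\log d$ and $\chi=a\kappa/(\alpha s)$, so that $d^{-O(1)}\le\chi\le1/2$. The input consists of $\lfloor d^{N/2-\epsilon}/\chi^2\rfloor$ regression samples. Divide them into $J+1$ groups of equal size $n_0$, discarding the remainder.

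Since $\chi^2\le d^{N/2-4\epsilon}(\log d)^2/T$, we have $n_0\ge Td^{2\epsilon}$. This is enough for Theorem 3, because $M=O(1)$. The simulated reward of the context $\kappa x$ is $\mathcal N(\alpha\chi\langle x,\mathcal U\rangle,1-\alpha^2\chi^2)$. Adding independent $\mathcal N(0,\alpha^2\chi^2)$ noise gives the required linear bandit. From the last group, take $\mathcal Y_0=n_0^{-1/2}\sum_iy_i\mathcal G_i$.

**Step 2: Hiding the spike among $r$ spikes.** Take one of the first $J$ parts and rotate its tensors by an independent Haar orthogonal matrix in each mode. Under the alternative, the spike becomes a uniformly random unit rank-one tensor $\mathcal U_1$. Draw $\mathcal U_2,\dots,\mathcal U_r$ independently from the same law, and define
$$\Theta^*=a(\mathcal U_1+\cdots+\mathcal U_r).$$

Let $\Gamma$ be the Gram matrix of the $\mathcal U_i$, and let $F$ be the event $\|\Gamma-I\|_F\le1/2$. Since $\mathbb E\|\Gamma-I\|_F^2\le r^2/D\le1/d$, we have $\mathbb P(F)\ge1-4/d$. On $F$,
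$$a^2r/2\le\|\Theta^*\|_F^2\le3a^2r/2\le2d^{-6\epsilon}.$$
So on $F$ we have $\Theta^*\in\mathbb S_r$ and $c_0kT\|\Theta^*\|_F\ge d^{-4\epsilon}B_T(rd^{N/2})$. The hypothesis of Lemma 1 therefore holds.

Simulate the linear bandit with parameter $(a/s)\mathcal U_1$. From each reward $v_t$, form
$$w_t=sv_t+a\sum_{i\ge2}\langle\mathcal X_t,\mathcal U_i\rangle,$$
which in that bandit has law $\mathcal N(\langle\mathcal X_t,\Theta^*\rangle,s^2)$. Convert $w_t$ by Lemma 6 and pass the result to the policy. Choose the constant $L$ so that $Ts^{2L}\le d^{-2}$.

On $F$, all contexts satisfy $|\langle\mathcal X_{t,a},\Theta^*\rangle|\le1/4$, except with probability $2KT\exp(-cd^{6\epsilon})$. Hence, given any spikes in $F$, the transcript is within $O(1/d)$ of the true transcript for $\Theta^*$. Compute its probe $\mathcal V$, and set $\mathcal V=0$ if the simulation aborts.

**Step 3: The probe correlates with the unknown spike.** Consider the ideal experiment that uses a true transcript on $F$ and sets $\mathcal V=0$ otherwise. In that experiment the spikes are exchangeable jointly with $\mathcal V$. Lemma 1 gives
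$$\mathbb E\langle\mathcal V,\mathcal U_1\rangle=\frac{\mathbb E\langle\mathcal V,\Theta^*\rangle}{ar}\ge\frac{\beta\,\mathbb P(F)}{\sqrt{2r}},\qquad\mathbb E\langle\mathcal V,\mathcal U_1\rangle^2=\frac1r\,\mathbb E\sum_i\langle\mathcal V,\mathcal U_i\rangle^2\le\frac3{2r}.$$
Given the spikes and any transcript, both moments have absolute value at most one. Passing from the ideal experiment to the simulation therefore changes them by $O(1/d)$. Since $r\le d$ and $\beta^2\ge c/\log d$, the simulation satisfies
$$\mathbb E\langle\mathcal V,\mathcal U_1\rangle\ge\frac\beta{2\sqrt r},\qquad\mathbb E\langle\mathcal V,\mathcal U_1\rangle^2\le\frac Cr.\tag{6}$$

**Step 4: The test.** Carry out Step 2 independently on each of the first $J$ parts. Undo the rotations and let $\bar{\mathcal V}$ be the average of the $J$ probes. Reject the null if $\langle\bar{\mathcal V},\mathcal Y_0\rangle>\log d$. The whole procedure runs in polynomial time.

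Under either hypothesis, $\bar{\mathcal V}$ is independent of $\mathcal Y_0$ and $\mathbb E\|\bar{\mathcal V}\|_F^2\le1$. Hence
$$\mathbb E\langle\bar{\mathcal V},\mathcal Y_0-\mathbb E\mathcal Y_0\rangle^2\le3.\tag{7}$$
The error under the null is thus at most $3/\log^2d$.

Under the alternative, for every $\mathcal U$, (6) and Chebyshev's inequality give $\langle\bar{\mathcal V},\mathcal U\rangle\ge\beta/(4\sqrt r)$, except with probability $C/(J\beta^2)=O(1/\log d)$. On this event, since $N\ge3$ and $r\le d$,
$$\langle\bar{\mathcal V},\mathbb E\mathcal Y_0\rangle\ge\frac{\lambda_0\beta}{4\sqrt r}\ge\frac{c\,d^{1/8}}{\log^{3/2}d}\ge2\log d.$$
By (7), the error under the alternative also tends to zero, uniformly in $\mathcal U$. This contradicts Conjecture 1 in case (c) and Conjecture 2 in case (d). ∎
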